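\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,times}

\begin{document}

\title{Sharp Bounds on the Essential Cuts of\\ Socially Cohesive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A network is socially cohesive, in the sense of Liu and Wei, if no set of members can all become more popular by leaving together. Its structural cohesion $\kappa$ is the size of a minimum node cut. We determine how much structural cohesion is forced by social cohesion. Let $\chi$ be the smallest component size and $\mu$ the largest number of components left by a minimum cut, and assume $\chi\geq 2$. For $\mu\geq 3$ we find the least possible $\kappa$ exactly. For $\mu=2$, the case that Liu and Wei left open, we prove that as $\chi\to\infty$ the least possible $\kappa$ is
\[
\chi-\sqrt{\chi/2}-\sqrt{\chi}\,\exp\bigl(-(1+o(1))\sqrt{3\ln\chi}\bigr).
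\]
We also show that a cut separating two edges of a socially cohesive $n$-node network has at least $n/3-O(\sqrt n)$ nodes, and we give the minimum to the same three-term precision. The second term comes from a gap between fractions near $1/3$. The third is attained by a random bipartite construction with a harmonic pattern of missing ties.
\end{abstract}

\section{Introduction}

A group can fall apart in two ways. It may lose a few members on whom all communication depends, or a faction may decide that it is better off alone. White and Harary \cite{WH} measure resistance to the first danger by {\em structural cohesion}, the least number $\kappa$ of nodes whose removal disconnects the network. Liu and Wei \cite{LW} model the second by a cooperative game. The popularity of a player in a coalition is the fraction of the coalition adjacent to her, and a network is {\em socially cohesive} if no coalition offers all its members more popularity than the whole network does.

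A main argument for this model in \cite{LW} is a theorem that links the two notions. Let $\chi$ be the smallest size of a component left by a minimum cut, and $\mu$ the largest number of such components. For a socially cohesive network with $\chi\geq2$, the theorem states that $\kappa\geq 2$, and that $\kappa>(\mu-2)\chi$ if $\mu\geq3$.

Two questions remain. 1) Is this inequality best possible? 2) What happens for the most basic split, into two parts? For $\mu=2$, Liu and Wei give no bound that grows with $\chi$, and they remark that there are socially cohesive networks with arbitrarily large $\chi$. Their results thus leave room for a cohesive network in which two large communities are joined by only a few brokers.

We answer both questions, and in particular rule out such networks. Write $f(\chi,\mu)$ for the least structural cohesion of a socially cohesive network with parameters $\chi$ and $\mu$. Our contributions are as follows.
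\begin{enumerate}
\item[(1)] For all $\chi\geq2$ and $\mu\geq3$ (Theorem~\ref{thm:many}),
\[
f(\chi,\mu)=\max\bigl\{(\mu-2)\chi+2,\ \lceil(\mu\chi-3)/2\rceil\bigr\}.
\]
So the bound of \cite{LW} can be improved by exactly one node when $\mu\geq4$, and by a factor tending to $3/2$ when $\mu=3$.
\item[(2)] Our main result settles the open case (Theorem~\ref{thm:two}). As $\chi\to\infty$,
\[
f(\chi,2)=\chi-\sqrt{\chi/2}-\sqrt{\chi}\,\exp\bigl(-(1+o(1))\sqrt{3\ln\chi}\bigr).
\]
\item[(3)] Call a cut {\em essential} if at least two of the remaining components contain an edge. In a socially cohesive network on $n$ nodes every essential cut has at least $n/4$ nodes, and equality occurs for $n=8$ (Theorem~\ref{thm:quarter}). As $n\to\infty$, the least possible size is (Theorem~\ref{thm:n})
\[
n/3-\sqrt{2n/27}-\sqrt n\,\exp\bigl(-(1+o(1))\sqrt{3\ln n}\bigr).
\]
\end{enumerate}

Each term in (2) has its own cause. The first is the price of keeping paths on three nodes from leaving. The second is arithmetic. A complete bipartite coalition leaves only if the share of one of its sides is a fraction in a certain short interval, and just above $1/3$ there is an unusually long interval free of fractions with small numerator. The third measures how far one can shrink the complete bipartite subgraphs by deleting ties, without making the players who lose these ties too eager to leave.

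\smallskip

\noindent{\bf Related works.}
Popularity games coincide with the simple symmetric fractional hedonic games of Aziz, Brandt and Harrenstein \cite{ABH}. Aziz et al.\ \cite{A+} show that their core can be empty. They also show that the grand coalition of a complete multipartite graph is stable, by comparing the shares of the parts in a coalition; we compare shares in the same way. The consequences of excluding small blocking coalitions are studied in \cite{FMM,DP}, with the aim of bounding the gains of larger ones. To our knowledge, the theorem of \cite{LW} quoted above is the only earlier bound on the cuts of socially cohesive networks. We take two ideas from that paper: testing cohesion on a single edge, and adding nodes adjacent to everyone. Our search for complete bipartite subgraphs is a weighted form of the averaging argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}; see \cite{FS} for related techniques. Essential cuts are a standard notion in graph theory, see e.g.\ \cite{Lai}.

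\paragraph*{\bf Paper organisation.}
Section~\ref{sec:games} gives the definitions. Section~\ref{sec:special} constructs simple cohesive networks with prescribed cuts. Section~\ref{sec:small} describes the components behind a small cut and derives the exact bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the asymptotic lower bound and the matching construction, and Section~\ref{sec:main} combines them. Section~\ref{sec:conclusion} lists open questions.

\section{Popularity Games and Cuts}\label{sec:games}

\paragraph*{\bf Social cohesion.}
A {\em network} is a finite simple graph $G=(V,E)$, and $n=|V|$. For $u\in S\subseteq V$, let $\deg_S(u)$ be the number of neighbours of $u$ in $S$. The {\em popularity} of $u$ in $S$ is $p_S(u)=\deg_S(u)/|S|$.

\begin{definition}[Liu and Wei \cite{LW}]
A non-empty set $S\subseteq V$ {\em blocks} if $p_S(u)>p_V(u)$ for all $u\in S$. The network is {\em socially cohesive}, or {\em cohesive}, if no set blocks.
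\end{definition}

\noindent Every member of a blocking set has a neighbour in that set.

\paragraph*{\bf Structural cohesion.}
A {\em cut} is a set $K\subseteq V$ such that $G-K$ has at least two components. It is {\em essential} if at least two components have two or more nodes. For a connected, non-complete network, $\kappa$ is the size of a minimum cut. Over all minimum cuts $K$, let $\chi$ be the least size of a component of $G-K$, and let $\mu$ be the greatest number of components.

\begin{definition}
For $\chi,\mu\geq2$, let $f(\chi,\mu)$ be the least $\kappa$ of a connected cohesive network with parameters $\chi$ and $\mu$. Let $F(n)$ be the least size of an essential cut in a cohesive network on $n$ nodes.
\end{definition}

The restriction $\chi\geq2$ is necessary, both here and in the bound of \cite{LW}, whose proof uses an edge of the smallest component. Indeed, for all $m>k\geq1$ the graph $K_{k,m}$ is cohesive \cite{A+,LW}, and it has $\kappa=k$, $\chi=1$ and $\mu=m$.

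For $c>0$ and $x>1$ we write
\[
R_c(x)=\sqrt{x}\,\exp\bigl(-c\sqrt{3\ln x}\bigr),\qquad
\Phi_c(x)=x-\sqrt{x/2}-R_c(x).
\]
As $x\to\infty$ we have $R_c(x)=x^{1/2-o(1)}$, and $R_{c'}(x)=o(R_c(x))$ for $c'>c$. The derivative of $\Phi_c$ tends to $1$.

\section{Social Cohesion in Networks with Socializers}\label{sec:special}

For a graph $H$ and $k\geq1$, let $H^{+k}$ be obtained by adding $k$ nodes adjacent to each other and to all nodes of $H$. As in \cite{LW}, we call them {\em socializers}.

\begin{lemma}\label{lem:join}
Let $H$ have at least two components.
\begin{enumerate}
\item[(a)] The socializers form the only minimum cut of $H^{+k}$.
\item[(b)] If $H^{+k}$ is not cohesive, then a subset of a single component of $H$ blocks.
\item[(c)] If $H^{+k}$ is cohesive, then so is $H^{+(k+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every cut contains all socializers, which gives (a). A socializer has popularity $1-1/n$ in $V$ and cannot improve on it, so a blocking set $S$ lies in $H$. Restricting $S$ to a component that it meets keeps the degrees of the remaining members and does not increase its size. This gives (b). A further socializer raises $p_V(u)$ for every node $u$ of $H$. Hence a set that blocks in $H^{+(k+1)}$ also blocks in $H^{+k}$, which gives (c).
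\qed\end{proof}

\paragraph*{\bf Stars.}
A star consists of a centre and any number, possibly zero, of leaves.

\begin{lemma}\label{lem:stars}
Let $H$ be a disjoint union of stars with $N$ nodes in total. Suppose that at least two stars have an edge, and that the smallest such star has $a$ nodes. If $k\geq\max\{N-2a+2,\ (N-3)/2\}$, then $H^{+k}$ is cohesive.
\end{lemma}
\begin{proof}
In a star with an edge, the centre has $p_V\geq(k+a-1)/(k+N)\geq1/2$, and each leaf has $p_V=(k+1)/(k+N)\geq1/3$. A blocking subset of the star must consist of the centre and some leaves. With one leaf, the centre gets only $1/2$. With more, the leaves get at most $1/3$. Now apply Lemma~\ref{lem:join}(b).
\qed\end{proof}

\noindent{\bf Example 1.}
Stars are not always the best choice. Take two components on $14$ nodes each and $12$ socializers, so that $n=40$. If the components are stars, the popularities of centres and leaves are $25/40<2/3$ and $13/40<1/3$, so a centre and two leaves block. Now let both components be $K_{2,12}$. The two sides have popularities $3/5$ and $7/20$. A blocking subset of a component with $z$ nodes, $i$ of them on the small side, would satisfy $7/20<i/z<2/5$. No such fraction has $i\leq2$, so this network is cohesive.

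\section{Small Cuts in Cohesive Networks}\label{sec:small}

Let $G$ be cohesive, let $K$ be a cut of size $k$, and let $A$ be a component of $G-K$ with $|A|\geq2$. For $u\in A$ write $d(u)=\deg_A(u)$. Then
\begin{equation}\label{eq:pop}
p_V(u)\leq (k+d(u))/n.
\end{equation}
An edge of $A$ offers $1/2$ to both ends and does not block. Hence
\begin{equation}\label{eq:edge}
k+|A|-1\geq n/2.
\end{equation}
To go further, put
\[
h=(n-k)/2,\qquad g=h-k,\qquad\text{so that}\qquad n=3h-g=3k+2g.
\]
Thus $g>0$ exactly when $k<n/3$. Note that $n/2-k=(h+g)/2$, and define
\[
X=\{u\in A\mid d(u)\geq n/2-k\},\qquad Y=A\setminus X,\qquad s=|X|.
\]

\begin{lemma}\label{lem:structure}
Suppose $2\leq|A|\leq h$ and $g>0$.
\begin{enumerate}
\item[(a)] $X$ and $Y$ are non-empty independent sets.
\item[(b)] $s\leq |A|+k-n/2\leq k/2$.
\item[(c)] $k+s\geq n/3$; equivalently, $3s\geq 2g$.
\item[(d)] If $s\geq2$, then $k+|A|-s\geq3n/5$ or $k+s\geq2n/5$.
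\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:pop}), each $u\in A$ has $p_V(u)<(2h-g)/(3h-g)<2/3$. A triangle in $A$ would therefore block. Two nodes of $X$ have a common neighbour in $A$, since their degrees exceed $|A|/2$. So they are not adjacent. An edge inside $Y$ would block by (\ref{eq:pop}). As $A$ has an edge, (a) follows.

Take $x\in X$. Then $|A|-s\geq d(x)\geq n/2-k$, and together with $|A|\leq h$ this gives (b). Since $d(x)>|A|/2\geq1$, the node $x$ has two neighbours $y,y'\in Y$. In $\{x,y,y'\}$ it gets $2/3>p_V(x)$. Hence one of $y,y'$ has $p_V\geq1/3$, and (\ref{eq:pop}) gives (c).

Two nodes of $X$ have at least $(h+g)-(|A|-2)>2$ common neighbours in $Y$. So if $s\geq2$, there is an induced $K_{2,3}$ in which the nodes of $X$ get $3/5$ and the nodes of $Y$ get $2/5$. It does not block, and (\ref{eq:pop}) gives (d).
\qed\end{proof}

\begin{theorem}\label{thm:many}
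For all $\chi\geq2$ and $\mu\geq3$,
\[
f(\chi,\mu)=\max\bigl\{(\mu-2)\chi+2,\ \lceil(\mu\chi-3)/2\rceil\bigr\}.
\]
\end{theorem}
\begin{proof}
For the upper bound, apply Lemmas~\ref{lem:stars} and~\ref{lem:join}(a) to $\mu$ stars on $\chi$ nodes each.

For the lower bound, take a minimum cut that leaves $\mu$ components. Let $k=\kappa$, and let $A$ be a smallest component. Then $|A|\geq\chi$ and $n\geq k+\mu|A|$, so (\ref{eq:edge}) gives $k\geq(\mu-2)\chi+2$. For $\mu\geq4$ this is the larger of the two terms.

Let $\mu=3$ and suppose $2k<3\chi-3$. Then $n>3k+3$, so Lemma~\ref{lem:structure} applies, and part (c) gives $s\geq2$. Moreover,
\[
k+|A|\leq k+\frac{n-k}{3}<\frac{5n}{9}<\frac{3n}{5},
\]
and by part (b),
\[
k+s\leq k+(k+|A|)-\frac n2<\frac n3+\frac{5n}{9}-\frac n2=\frac{7n}{18}<\frac{2n}{5}.
\]
This contradicts part (d).
\qed\end{proof}

\begin{theorem}\label{thm:quarter}
Every essential cut of a cohesive network on $n$ nodes has at least $n/4$ nodes, and equality occurs for $n=8$. Consequently, a cohesive network with $\chi\geq2$ satisfies $\chi\leq3\kappa/2$.
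\end{theorem}
\begin{proof}
Suppose that an essential cut has size $k<n/4$. The smallest component $A$ with an edge has $|A|\leq h$, so Lemma~\ref{lem:structure} applies. Parts (b) and (c) give
\[
k+s\leq\frac{3k}{2}<\frac{2n}{5},\qquad
k+|A|-s\leq \frac n6+\frac{3k}{2}<\frac{13n}{24}<\frac{3n}{5}.
\]
Hence $s=1$ by (d). Now (b) gives $k\geq2$, and (c) gives $4k<n\leq3k+3$. So $k=2$ and $n=9$. But then $|A|\leq3$, contrary to (\ref{eq:edge}).

Two stars on three nodes with two socializers give equality, by Lemma~\ref{lem:stars}. Finally, if $\chi\geq2$, then a minimum cut is essential and $4\kappa\geq n\geq\kappa+2\chi$.
\qed\end{proof}

\section{An Asymptotic Lower Bound on Cut Size}\label{sec:lower}

The blocking sets used so far have at most five nodes. We now use large complete bipartite subgraphs. Keep the notation of Section~\ref{sec:small}, and assume in the lemmas of this section that
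\[
2\leq|A|\leq h\qquad\text{and}\qquad g\geq\sqrt{h/2}.
\]
Asymptotic notation refers to $h\to\infty$ and is uniform in $G$, $K$ and $A$. Common neighbours are always counted in $Y$.

For $x\in X$ define the {\em deficit} $m(x)=h-s-d(x)\geq0$. Let $\varphi(x)=1-d(x)/|Y|$ be the fraction of $Y$ not adjacent to $x$. Since $h-s\geq|Y|\geq d(x)>h/2>n/6$,
\begin{equation}\label{eq:phi}
\varphi(x)<\frac12,\qquad \varphi(x)\leq\frac{m(x)}{h-s}\leq\frac{6m(x)}{n}.
\end{equation}
For $x\in X$ and $y\in Y$, inequality (\ref{eq:pop}) gives
\begin{equation}\label{eq:thresholds}
p_V(x)\leq1-\frac{h+s+m(x)}{n},\qquad p_V(y)\leq\frac{h+s-g}{n}.
\end{equation}
By Lemma~\ref{lem:structure}(c) and the definition of $X$,
\begin{equation}\label{eq:range}
\frac13\leq\frac{h+s-g}{n}<\frac{h+s+m(x)}{n}\leq\frac12.
\end{equation}

\paragraph*{\bf Gaps between fractions.}
Call a non-empty set $I\subseteq X$ {\em rich} if its members have at least $2|I|$ common neighbours. Cohesion limits the size of a rich set.

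\begin{lemma}\label{lem:rich}
Let $I$ be rich, $i=|I|$, and $0\leq m\leq\min_{x\in I}m(x)$.
\begin{enumerate}
\item[(a)] $4i(g+m)\leq n$.
\item[(b)] If $gn>360s^2$, then $(3i-1)(3s+3m+g)\leq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=(h+s-g)/n$ and $\beta=(h+s+m)/n$, so that $1/3\leq\alpha<\beta\leq1/2$. We claim that no fraction $j/z$ of positive integers with $j\leq i$ lies in $(\alpha,\beta)$. Otherwise $j<z-j<2j$, and we can choose $j$ nodes of $I$ and $z-j$ common neighbours. The former get $1-j/z>1-\beta$ and the latter get $j/z>\alpha$. By (\ref{eq:thresholds}) this set blocks.

(a) By the claim, the interval $(i/\beta,i/\alpha)$ contains no integer. Hence
\[
1\geq \frac{i(\beta-\alpha)}{\alpha\beta}\geq\frac{4i(g+m)}{n}.
\]

(b) Put
\[
\eta=\beta-\frac13=\frac{3s+3m+g}{3n},\qquad
\theta_j=\frac{j}{3j-1}-\frac13=\frac1{3(3j-1)}.
\]
We must show $\theta_i\geq\eta$. Otherwise let $j\leq i$ be least with $\theta_j<\eta$. Since $\theta_1=1/6\geq\eta$, we have $j\geq2$ and $\eta\leq\theta_{j-1}\leq\frac52\theta_j$.

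If $m\geq2s$, then $\theta_j\geq\frac25\eta>s/n>\alpha-1/3$. If $m<2s$, then $\eta<4s/n$ because $g\leq3s/2$. In this case
\[
\eta-\theta_j\leq\theta_{j-1}-\theta_j=9\theta_{j-1}\theta_j
\leq\frac{45}{2}\eta^2<\frac{360s^2}{n^2}<\frac gn\leq\beta-\alpha,
\]
so again $\theta_j>\alpha-1/3$. In both cases $j/(3j-1)\in(\alpha,\beta)$, contrary to the claim.
\qed\end{proof}

\paragraph*{\bf Finding rich sets.}
The set $X$ may have no common neighbour at all. We find rich subsets by discarding nodes at random. Given $W\subseteq X$ and $y\in Y$, let $M(y)$ be the set of non-neighbours of $y$ in $W$.

\begin{lemma}\label{lem:sample}
Let $W\subseteq X$ be non-empty.
\begin{enumerate}
\item[(a)] Let $q\colon W\to(0,1]$ and $Q=\sum_{x\in W}q(x)$. Suppose that each $y$ in a non-empty set $Y'\subseteq Y$ has $|M(y)|\leq b$ and $\prod_{x\in M(y)}q(x)\geq\pi>0$. Then some subset of $W$ of size at least $|W|-b-2Q$ has at least $\pi|Y'|/2$ common neighbours.
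\item[(b)] Let $0<q<1$ and $\sigma>0$, and suppose $\sum_{x\in W}\varphi(x)\leq\sigma$. Then some subset of $W$ of size at least $(1-2q)|W|-3\sigma/2$ has at least $q^{3\sigma/2}|Y|/6$ common neighbours.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Form $T\subseteq W$ by including each $x$ independently with probability $q(x)$. Fix $y\in Y'$. The events $M(y)\subseteq T$ and $|T\setminus M(y)|\leq2Q$ are independent. The first has probability at least $\pi$, and the second at least $1/2$ by Markov's inequality. So for some $T$, both hold for at least $\pi|Y'|/2$ nodes $y$. Then $|T|\leq b+2Q$, and these nodes are adjacent to all of $W\setminus T$.

(b) The average of $|M(y)|$ over $Y$ is at most $\sigma$. So at least a third of the nodes of $Y$ have $|M(y)|\leq3\sigma/2$. Apply (a) to them with the constant function $q$.
\qed\end{proof}

List $X$ as $x_1,\ldots,x_s$ in order of non-increasing deficit, and write $m_j=m(x_j)$ and $\varphi_j=\varphi(x_j)$. The next lemma shows that the deficits decay at least harmonically.

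\begin{lemma}\label{lem:harmonic}
Fix $\delta>0$. The following hold for all sufficiently large $h$.
\begin{enumerate}
\item[(a)] $j(g+m_j)\leq4n$ for all $j\leq s$. Hence $s=\Theta(\sqrt h)$ and $gn>360s^2$.
\item[(b)] $\varphi_j\leq(1+\delta)/(3j)$ whenever $h^{1/4}\leq j\leq s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $j$ is the least index with $j(g+m_j)>4n$. By (\ref{eq:range}), $g+m_1\leq n/6$, so $j\geq2$. By minimality $(j-1)g\leq4n$, so $j=O(\sqrt h)$. Let
\[
W=\{x_v\mid\lceil j/2\rceil\leq v\leq j\},
\]
so that $j/2<|W|\leq j$. Minimality also gives $m(x)\leq m_{\lceil j/2\rceil}\leq8n/j$ for $x\in W$. By (\ref{eq:phi}) we may apply Lemma~\ref{lem:sample}(b) with $\sigma=\min\{48,|W|/2\}$ and $q=1/16$. We obtain $I\subseteq W$ with $|I|\geq|W|/8>j/16$ and at least $16^{-72}|Y|/6=\Omega(h)$ common neighbours. As $|I|=O(\sqrt h)$, the set $I$ is rich for large $h$. Lemma~\ref{lem:rich}(a) with $m=m_j$ gives $j(g+m_j)<16|I|(g+m_j)\leq4n$, a contradiction.

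Taking $j=s$, we get $2g/3\leq s\leq4n/g$. Since $g\geq\sqrt{h/2}$ and $2h\leq n\leq3h$, the other two assertions follow.

(b) Fix $q\in(0,1/5)$ with $1/(1-5q)\leq1+\delta$, and let $W=\{x_v\mid qj<v\leq j\}$. By (a) and (\ref{eq:phi}), $\varphi(x)\leq24/(qj)$ on $W$. Lemma~\ref{lem:sample}(b) with $\sigma=24/q$ gives a set $I\subseteq W$ with $|I|\geq(1-3q)j-36/q$ and $\Omega(h)$ common neighbours. For large $h$ this set is rich, and $3|I|-1\geq3(1-4q)j$. Lemma~\ref{lem:rich}(b) with $m=m_j$ now gives $9(1-4q)jm_j\leq n\leq3h$. Since $s=o(h)$, we conclude that
\[
\varphi_j\leq\frac{m_j}{h-s}\leq\frac1{3(1-5q)j}\leq\frac{1+\delta}{3j}
\]
for large $h$.
\qed\end{proof}

With the constant $1/3$ in hand, a final round of sampling yields a rich set that contains almost all of $X$.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $h_0$ with the following property. Let $K$ be a cut of size $k$ in a cohesive network $G$ on $n$ nodes, with $h=(n-k)/2\geq h_0$. If $G-K$ has a component $A$ with $2\leq|A|\leq h$, then $k\geq\Phi_{1-\varepsilon}(h)$.
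\end{theorem}
\begin{proof}
We must show $g\leq\sqrt{h/2}+R_{1-\varepsilon}(h)$, so we may assume $g\geq\sqrt{h/2}$. Put
\[
\delta=\varepsilon/2,\qquad\lambda=(1-\delta)\sqrt{3\ln h},\qquad L=se^{-\lambda}.
\]
By Lemma~\ref{lem:harmonic}(a), $L=\Theta(R_{1-\delta}(h))$, so $L\geq h^{1/4}$ for large $h$. Let $W=\{x_j\mid L<j\leq s\}$ and $q(x_j)=L/j$. Comparison with integrals gives
\[
\sum_{L<j\leq s}\frac1j=\lambda+o(1),\qquad
\sum_{L<j\leq s}\frac{\ln(j/L)}{j}=\frac{\lambda^2}{2}+o(1).
\]
In particular $Q=\sum_{x\in W}q(x)=O(\lambda L)$.

For $y\in Y$ let $w(y)=\sum_{x_j\in M(y)}\ln(j/L)$, so that $\prod_{x\in M(y)}q(x)=e^{-w(y)}$. By Lemma~\ref{lem:harmonic}(b), for large $h$ the average of $w(y)$ over $Y$ is
\[
\sum_{L<j\leq s}\varphi_j\ln(j/L)\leq(1+\delta)\frac{\lambda^2}{6}+o(1)\leq\frac{1-\delta}{2}\ln h.
\]
By Markov's inequality, the fraction of $Y$ with $w(y)>\frac12(1-\delta/2)\ln h$ is at most $(1-\delta)/(1-\delta/2)\leq1-\delta/2$. The average of $|M(y)|$ is $O(\lambda)$, so the fraction with $|M(y)|>L$ is $o(1)$. Thus Lemma~\ref{lem:sample}(a) applies with
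\[
|Y'|\geq\delta|Y|/4,\qquad b=L,\qquad\pi=h^{-1/2+\delta/4}.
\]
It gives a set $I\subseteq X$ with $|I|\geq s-O(\lambda L)$ and $\Omega(h^{1/2+\delta/4})$ common neighbours. As $s=O(\sqrt h)$, this set is rich.

Lemma~\ref{lem:rich}(b) with $m=0$ gives $(3|I|-1)(3s+g)\leq n\leq3h$. Using $2g\leq3s$ we obtain
\[
6g^2\leq3s(3s+g)\leq3h+O(\lambda L\sqrt h).
\]
Hence $g\leq\sqrt{h/2}+O(\lambda L)$. Since $\delta<\varepsilon$, we have $\lambda L=o(R_{1-\varepsilon}(h))$.
\qed\end{proof}

\begin{remark}
If $A$ is complete bipartite, one can take $I=X$ in the last step and get $g\leq\sqrt{h/2}+O(1)$. So networks like the one in Example~1 cannot attain the third term.
\end{remark}

\section{A Matching Construction}\label{sec:upper}

We start from a complete bipartite graph and delete a few ties at each node of the large side. The deleted ties are spread over the small side according to the harmonic law of Lemma~\ref{lem:harmonic}(b).

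Fix $\varepsilon\in(0,1)$ and let $a$ be a large integer. Asymptotic notation now refers to $a\to\infty$. Put
\begin{gather*}
\tau=3(1+\varepsilon),\qquad r=\Bigl\lceil\sqrt{(\ln a)/\tau}\,\Bigr\rceil+1,\qquad
L=\Bigl\lfloor\frac{\sqrt a\,e^{-\tau r}}{\ln a}\Bigr\rfloor,\qquad \ell=Le^{\tau r},\\
d=\bigl\lfloor\sqrt{2a}/3+L/4\bigr\rfloor,\qquad s=d+r,\qquad t=a-s,\qquad g=\lfloor3d/2\rfloor.
\end{gather*}
We have $\tau r=\sqrt{1+\varepsilon}\,\sqrt{3\ln a}+O(1)$ and $\sqrt{1+\varepsilon}<1+\varepsilon$. Hence
\begin{equation}\label{eq:sizes}
R_{1+\varepsilon}(a)=o(L),\qquad r=o(L),\qquad \ell\leq\frac{\sqrt a}{\ln a},\qquad s\sim\frac{\sqrt{2a}}{3}.
\end{equation}

\begin{lemma}\label{lem:family}
For large $a$ there are $r$-element sets $M_1,\ldots,M_t\subseteq\{1,\ldots,\lfloor\ell\rfloor\}$, not necessarily distinct, with the following properties.
\begin{enumerate}
\item[(a)] For each $j\geq1$, the number $m_j=|\{u\mid j\in M_u\}|$ is at most $(1+\varepsilon/2)a/(\tau j)$.
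\item[(b)] For each $T\subseteq\{1,\ldots,s\}$ with $|T|\leq L$, fewer than $s/2$ indices $u$ have $M_u\subseteq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\leq v\leq r$ let $B_v$ be the set of integers in $(Le^{\tau(v-1)},Le^{\tau v}]$, and let $Z_v=\sum_{j\in B_v}1/j=\tau+O(1/L)$. Form each $M_u$ by choosing one element from each $B_v$, where $j\in B_v$ has probability $1/(jZ_v)$. All choices are independent.

If $j$ lies in no $B_v$, then $m_j=0$. Otherwise $m_j$ is binomial with mean $(1+o(1))a/(\tau j)\geq\sqrt a$, uniformly in $j$. By Chernoff's inequality, (a) fails with probability at most $\ell\exp(-\Omega(\sqrt a))=o(1)$.

Fix $T$ with $|T|\leq L$. Since $Z_v\geq1$, the element chosen from $B_v$ lies in $T$ with probability at most $e^{-\tau(v-1)}$. As $\tau(r-1)^2\geq\ln a$, the probability $\pi$ that $M_u\subseteq T$ satisfies
\[
\pi\leq e^{-\tau r(r-1)/2}\leq a^{-1/2}e^{-\tau(r-1)/2}=o(a^{-1/2}).
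\]
So $t\pi=o(s)$. With $z=\lceil s/2\rceil$, the probability that at least $z$ indices $u$ have $M_u\subseteq T$ is at most $\binom tz\pi^z\leq(et\pi/z)^z\leq2^{-s/2}$. There are at most $(s+1)^L=e^{o(s)}$ sets $T$, because $L\ln a=o(\sqrt a)$. Hence (b) also fails with probability $o(1)$.
\qed\end{proof}

Let $A$ be the bipartite graph with sides $X=\{x_1,\ldots,x_s\}$ and $Y=\{y_1,\ldots,y_t\}$ in which $x_j$ and $y_u$ are adjacent unless $j\in M_u$. It has $a$ nodes. It is connected, since $x_s$ is adjacent to all of $Y$ and $m_j<a/3<t$ for all $j$. Let $H$ consist of two disjoint copies of $A$.

\begin{theorem}\label{thm:upper}
For fixed $\varepsilon\in(0,1)$ and all sufficiently large $a$, the network $H^{+k}$ is cohesive for every integer $k\geq\Phi_{1+\varepsilon}(a)$.
\end{theorem}
\begin{proof}
We have $g\geq\sqrt{a/2}+3L/8-3$, so $a-g\leq\Phi_{1+\varepsilon}(a)$ by (\ref{eq:sizes}). By Lemma~\ref{lem:join}(c) it suffices to treat $k=a-g$. Then $n=3a-g$. Each $y\in Y$ has exactly $d$ neighbours in $A$, and $3d\geq2g$. Therefore
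\[
p_V(y)=\frac{a-g+d}{n}\geq\frac13,\qquad p_V(x_j)=1-\frac{a+s+m_j}{n}.
\]

Suppose that the network is not cohesive. By Lemma~\ref{lem:join}(b), some $S\subseteq X\cup Y$ blocks, and $S$ meets both sides. Let $i=|S\cap X|$. Let $\rho$ be the largest number of non-neighbours in $S\cap X$ of a node of $S\cap Y$. That node gains, so $(i-\rho)/|S|>1/3$, which means $|S|\leq3i-3\rho-1$.

Let $j$ be the largest index with $x_j\in S$, so that $i\leq j$. This node also gains, and $p_S(x_j)\leq1-i/|S|$. Hence
\begin{equation}\label{eq:share}
\frac{a+s+m_j}{n}>\frac{i}{|S|}\geq\frac{i}{3i-3\rho-1}\geq\frac13+\frac{3\rho+1}{9i}.
\end{equation}
Subtracting $1/3$ and multiplying by $9in$ gives
\begin{equation}\label{eq:key}
(3\rho+1)\,n<3i\,(3s+g+3m_j).
\end{equation}

If $j\leq\ell$, then by Lemma~\ref{lem:family}(a) and (\ref{eq:sizes}) the right side of (\ref{eq:key}) is at most
\[
3\ell(3s+g)+9jm_j\leq o(a)+3a\,\frac{1+\varepsilon/2}{1+\varepsilon}<n,
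\]
which is impossible. So $j>\ell$ and $m_j=0$. Since $g\leq3s/2$, inequality (\ref{eq:key}) becomes
\begin{equation}\label{eq:final}
(3\rho+1)\,n<\tfrac{27}{2}\,is.
\end{equation}
As $i\leq s$ and $\frac{27}{2}s^2\sim3a\sim n$, this forces $\rho=0$ and $i\geq s/2$. By (\ref{eq:share}) we also have $i/|S|<(a+s)/n<1/2$, so $|S\cap Y|>i\geq s/2$.

Let $T=\{v\leq s\mid x_v\notin S\}$. Since $\rho=0$, we have $M_u\subseteq T$ for every $y_u\in S$. Lemma~\ref{lem:family}(b) gives $|T|>L$, that is, $i<s-L$. Moreover, $s-L/2\leq\sqrt{2a}/3+r-L/4\leq\sqrt{2a}/3-1$. So (\ref{eq:final}) yields
\[
n<\tfrac{27}{2}\,s(s-L)\leq\tfrac{27}{2}(s-L/2)^2\leq3a-9\sqrt{2a}+\tfrac{27}{2}.
\]
This contradicts $n=3a-g$, because $g\sim\sqrt{a/2}$.
\qed\end{proof}

\section{The Structural Cohesion Forced by Social Cohesion}\label{sec:main}

We now combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}\label{thm:two}
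As $\chi\to\infty$,
\[
f(\chi,2)=\chi-\sqrt{\chi/2}-\sqrt\chi\,\exp\bigl(-(1+o(1))\sqrt{3\ln\chi}\bigr).
\]
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $\chi$ be large. In a cohesive network with this parameter, take a minimum cut that leaves a component of size $\chi$. Every other component is at least as large, so $h\geq\chi$. Theorem~\ref{thm:lower} gives $\kappa\geq\Phi_{1-\varepsilon}(h)\geq\Phi_{1-\varepsilon}(\chi)$.

Conversely, apply Theorem~\ref{thm:upper} with $a=\chi$ and $k=\lceil\Phi_{1+\varepsilon}(\chi)\rceil\leq\Phi_{1+2\varepsilon}(\chi)$. By Lemma~\ref{lem:join}(a), the resulting network has $\kappa=k$, $\mu=2$ and the given $\chi$. Thus
\[
R_{1+2\varepsilon}(\chi)\leq\chi-\sqrt{\chi/2}-f(\chi,2)\leq R_{1-\varepsilon}(\chi),
\]
and $\varepsilon$ is arbitrary.
\qed\end{proof}

\begin{theorem}\label{thm:n}
As $n\to\infty$,
\[
F(n)=n/3-\sqrt{2n/27}-\sqrt n\,\exp\bigl(-(1+o(1))\sqrt{3\ln n}\bigr).
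\]
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$. For a cut of size $k$ we have $k=n/3-2g/3$ and $h=(n+g)/3$. If $g=O(\sqrt n)$, then
\begin{equation}\label{eq:convert}
\tfrac23\sqrt{h/2}=\sqrt{2n/27}+O(1),\qquad R_c(h)=\Theta(R_c(n))\ \text{ for fixed }c.
\end{equation}

Consider an essential cut with $k<n/3$ in a cohesive network. Then $h>n/3$, and the smallest component with an edge has at most $h$ nodes. Theorem~\ref{thm:lower} gives $0<g\leq\sqrt{h/2}+R_{1-\varepsilon}(h)$. By (\ref{eq:convert}),
\[
F(n)\geq n/3-\sqrt{2n/27}-O(R_{1-\varepsilon}(n)).
\]

Conversely, let $a$ be the largest integer with $2a+\Phi_{1+\varepsilon}(a)\leq n$, and put $k=n-2a$. Then $\Phi_{1+\varepsilon}(a)\leq k\leq\Phi_{1+\varepsilon}(a)+O(1)$. Theorem~\ref{thm:upper} gives a cohesive network on $n$ nodes with an essential cut of size $k$. For this cut $h=a$ and $g=\sqrt{a/2}+R_{1+\varepsilon}(a)-O(1)$. By (\ref{eq:convert}),
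\[
F(n)\leq n/3-\sqrt{2n/27}-\Omega(R_{1+\varepsilon}(n)).
\]
As $\varepsilon$ is arbitrary, the theorem follows.
\qed\end{proof}

The same results cover components of unequal sizes, up to a square-root error.

\begin{corollary}
Let $a_1,\ldots,a_r$ be positive integers with sum $N$, at least two of which exceed $1$. Let $a$ be the smallest one that exceeds $1$. The least size of a cut in a cohesive network that leaves components of exactly these sizes is $\max\{N/2,\,N-2a\}+O(\sqrt N)$, with an absolute implied constant.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:stars} gives the upper bound. For a cut of size $k$, inequality (\ref{eq:edge}) gives $k\geq N-2a+2$, and Theorem~\ref{thm:lower} with $h=N/2$ gives $k\geq N/2-O(\sqrt N)$.
\qed\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Separating two edges of a large socially cohesive network requires the removal of almost a third of its members. A smaller cut may isolate individuals, but it leaves at most one component with an edge. For $\chi\geq2$ we have found the best possible bound on $\kappa$ exactly when $\mu\geq3$, and to three asymptotic terms when $\mu=2$.

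Several questions remain. Our estimates fix the third term only up to the $o(1)$ in its exponent, and a finer estimate would be of interest. The networks of Section~\ref{sec:upper} are random, and we do not have an explicit family with the same property. Finally, one may ask for the least size of a cut that leaves a given number of isolated nodes together with one component larger than all of them combined. Lemma~\ref{lem:structure} does not apply to such a component.

\end{document}
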